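# An eigenvalue criterion for the convergence of an iterative process for solving symmetric linear variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $A$ be a symmetric matrix with eigenvalues $\mu_1\le\dots\le\mu_n$. Zhu introduced a variable metric projection process for the variational inequality given by $Ax-b$ on a closed convex set $C\subset R^n$, and proved that its accumulation points are solutions. Under his assumptions on the parameters, we show that all bounded sequences of the process converge, for every $b$ and $C$, if and only if

$$n\le2\quad\text{or}\quad\mu_1\ge0\quad\text{or}\quad\mu_2>0 .$$

In these cases a sequence with an accumulation point has finite length. For every other symmetric $A$ we construct $b$ and a convex body $C$ on which the gradient projection method fails to converge from almost every starting point.

**Key words:** Projection; Iterative process; Linear variational inequality; Indefinite matrix; Finite length.

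## 1 Introduction

Let $C\subset R^n$ be nonempty, closed and convex, let $b\in R^n$, and let $A$ be a symmetric matrix with eigenvalues $\mu_1\le\dots\le\mu_n$. Define

$$g(x):=\tfrac12x^TAx-b^Tx .$$

The linear variational inequality with these data asks for a stationary point of $g$ on $C$. Theorem 3.1 of [Zhu.1988] states that every accumulation point of a general projection process (algorithm 3.1 below) is a solution. Convergence of the whole sequence is obtained there only for $\mu_1>0$, and the first open problem of that paper is to weaken this condition.

In this paper we keep Zhu's assumptions on the parameters and find the weakest condition on $A$ which makes bounded sequences converge for all $b$ and $C$. It is

$$n\le2\quad\text{or}\quad\mu_1\ge0\quad\text{or}\quad\mu_2>0 .\tag{1.1}$$

Thus $\mathrm{diag}(-1,1,1)$ always gives convergence on compact convex sets, while $\mathrm{diag}(-1,0,1)$ does not. Our main concern is with matrices that have a negative eigenvalue. For these, the earlier convergence theorems known to us rely on special properties of $C$, such as being polyhedral or semialgebraic. The semidefinite case is also proved, so that the criterion is complete.

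Section 2 contains estimates for the length of a sequence. In section 3 we recall the process and the earlier results, state the main theorem and prove that (1.1) is sufficient. Section 4 shows that it is necessary.

## 2 The length of a sequence

Norms and inner products without a subscript are Euclidean. The first lemma groups steps into blocks whose first step is relatively small.

**Lemma 2.1** Let $s_0,\dots,s_{N-1}\ge0$ and $0<\varepsilon\le1$. There are indices $0=k_0\le k_1<\dots<k_m=N$ such that the numbers $\sigma_i:=(\sum_{k_i\le k<k_{i+1}}s_k^2)^{1/2}$ satisfy

$$\sum_{k_i\le k<k_{i+1}}s_k\le\frac{3\sigma_i}{\varepsilon}\quad(0\le i<m),\qquad s_{k_i}<\varepsilon\sigma_i\quad(1\le i<m).\tag{2.1}$$

**Proof** We choose the blocks from right to left, beginning with $j=N$. Put $r_k:=(s_k^2+\dots+s_{j-1}^2)^{1/2}$ for $k\le j$. Take the largest $k<j$ with $s_k<\varepsilon r_k$, make $[k,j)$ a block, and repeat with $k$ in place of $j$. When no such $k$ exists, $[0,j)$ is block number $0$.

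Every index with $s_k\ge\varepsilon r_k$ satisfies $s_k\le2(r_k-r_{k+1})/\varepsilon$, because $s_k^2\le2r_k(r_k-r_{k+1})$. So the sum over block $i$ is at most $\varepsilon\sigma_i+2\sigma_i/\varepsilon$. ∎

The next lemma will control the direction in which $g$ is not convex.

**Lemma 2.2** Let $M\ge1$, $s_0,\dots,s_{N-1}\ge0$ and $t_0,\dots,t_N\in R$. Suppose that for $0\le k<j\le N$

$$|t_{k+1}-t_k|\le Ms_k,\qquad s_k^2+\dots+s_{j-1}^2\le M\big(s_k^2+(t_j-t_k)^2\big).$$

Then, with $K$ depending only on $M$,

$$\sum_ks_k\le K\Big[\Big(\sum_ks_k^2\Big)^{1/2}+\max_{j,k}|t_j-t_k|\Big].$$

**Proof** Apply lemma 2.1 with $\varepsilon=(2M)^{-1/2}$. Put $\tau_i:=t_{k_i}$ and $B:=3M/\varepsilon$. For $1\le i<j\le m$ we have $Ms_{k_i}^2<\sigma_i^2/2$, and therefore

$$|\tau_{i+1}-\tau_i|\le B\sigma_i,\qquad0<\sigma_i^2+\dots+\sigma_{j-1}^2\le B^2(\tau_j-\tau_i)^2.\tag{2.2}$$

The distinct points $\tau_1,\dots,\tau_m$ divide their convex hull into intervals, which we call gaps. Let $1\le i<m$. Between $\tau_i$ and $\tau_{i+1}$ there is a gap $G_i$ with one endpoint in $\{\tau_1,\dots,\tau_i\}$ and the other in $\{\tau_{i+1},\dots,\tau_m\}$. By (2.2) its length satisfies

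$$\sigma_i/B\le|G_i|\le B\sigma_i .$$

Suppose that the same gap $G$ is chosen for $i_1<\dots<i_q$. Both $\tau_{i_1}$ and $\tau_{i_q+1}$ lie within $B^2|G|$ of the midpoint of $G$. Hence (2.2) gives

$$q|G|^2/B^2\le B^2(2B^2|G|)^2,$$

so $q\le4B^8$. It follows that $\sum_{i\ge1}\sigma_i\le4B^9\max|t_j-t_k|$. Since $\sigma_0^2\le\sum s_k^2$, the assertion follows from (2.1). ∎

The last lemma is needed only for semidefinite matrices. It is related to the length bounds for self-contracted curves which began with [MP.1991]. The use of a finite net of directions comes from that theory, see [DDD.2019], and an induction on the dimension appears in [ST.2017].

**Lemma 2.3** Let $0<c\le1$ and $z,p_0,\dots,p_N\in R^n$. Suppose that for each $i<N$ there are a unit vector $u_i$ and a number $\ell_i>0$ with $\|p_{i+1}-p_i\|\le\ell_i$ and

$$\langle u_i,x-p_i\rangle\ge c\ell_i\qquad\forall x\in\{p_{i+1},\dots,p_N,z\}.$$

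Then $\sum\ell_i\le K\|z-p_0\|$, where $K$ depends only on $n$ and $c$.

**Proof** We may assume $N\ge1$. Denote

$$L:=\sum\ell_i,\qquad h_i(x):=c\ell_i+\langle u_i,p_i-x\rangle,\qquad\Phi:=\max_ih_i(p_0).$$

Then $0<\Phi\le\|z-p_0\|$. We prove the following statement by induction on $d$; the case $d=n$ gives the lemma.

*There are $\varepsilon_d,\theta_d\in(0,1]$, depending only on $d$ and $c$, such that $\Phi\ge\theta_dL$ whenever all $u_i$ lie within $\varepsilon_d$ of a subspace $V$ of dimension $d$.*

For $d=0$ this is vacuous with $\varepsilon_0=1/2$ and $\theta_0=1$. Let $d\ge1$, $\varepsilon:=\varepsilon_{d-1}$ and $\eta:=c\theta_{d-1}/3$. The number $\varepsilon_d\le\varepsilon/2$ will be fixed at the end.

Call an interval of indices flat if its vectors $u_i$ lie within $\varepsilon$ of some subspace of dimension $d-1$. Going from left to right, divide the indices into shortest non-flat intervals, possibly followed by one flat interval. Let $I$ be one of these intervals, with first index $a$ and weight $r:=\sum_{i\in I}\ell_i$. Then $h_i(p_a)\ge-r$ for all $i\in I$, and

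$$h_{i_0}(p_a)\ge\eta r\qquad\text{for some }i_0\in I.\tag{2.3}$$

For flat $I$, (2.3) follows from the induction hypothesis. Otherwise let $r'$ be the weight of $I$ without its last index. If $r'\ge cr/3$, apply the induction hypothesis to that flat part. If $r'<cr/3$, the last index $i$ satisfies $h_i(p_a)\ge c(r-r')-r'\ge cr/3$.

Now let $I$ be non-flat, and let $P$ be the orthogonal projection on $V$. For each unit vector $e\in V$, some $u_i$ with $i\in I$ is farther than $\varepsilon$ from $V\cap e^\perp$, so that $|\langle Pu_i,e\rangle|>\varepsilon/2$. Hence the convex hull of the vectors $\pm Pu_i$, $i\in I$, contains the ball of radius $\varepsilon/2$ about $0$ in $V$.

Choose $i_1,\dots,i_d\in I$ maximising $|\det(Pu_{i_1},\dots,Pu_{i_d})|$. By Cramer's rule, every $Pu_i$ with $i\in I$ is a combination of these $d$ vectors with coefficients in $[-1,1]$. Consequently the set

$$\Big\{Pu_{i_0}+\sum_{j=1}^d\tau_jPu_{i_j}:\ 0\le\tau_j\le\frac{\eta}{2d}\Big\}$$

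contains a ball in $V$ of radius $\varepsilon\eta/(8d)$. It therefore contains a point $v_I$ of a fixed finite $\varepsilon\eta/(8d)$-net $F$ of $\{v\in V:\|v\|\le2\}$. The cardinality $|F|$ depends only on $d$ and $c$.

With the coefficients $\tau_j$ of $v_I$, put $h_I:=h_{i_0}+\sum\tau_jh_{i_j}$. This affine function satisfies

$$\|\nabla h_I+v_I\|\le2\varepsilon_d,\qquad h_I(p_a)\ge\eta r/2,\qquad h_I(p_0)\le2\Phi,\qquad h_I(p_j)\le0\quad(j>\max I).$$

Group the non-flat intervals according to the value of $v_I$, and let the flat interval, if present, form its own group. Consider a group of total weight $L'$, and let $L^-$ be the weight of all indices before its first interval. We claim that

$$L'\le\frac4\eta\,(\Phi+2\varepsilon_dL+L^-).\tag{2.4}$$

For the flat interval this follows from (2.3), since $h_{i_0}(p_a)\le\Phi+L^-$. For a group with $v_I=v$, use

$$h_I(p_a)-h_I(x)\le\langle v,x-p_a\rangle+2\varepsilon_d\|x-p_a\|,$$

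where $x$ is the starting point of the next interval of the group, or $x=p_0$ for the last one. Summation gives $\eta L'/2-2\Phi\le2L^-+4\varepsilon_dL$, which is (2.4).

Order the groups by their first appearance. Then $L^-$ is at most the total weight of the preceding groups, so (2.4) yields

$$L\le Q(\Phi+2\varepsilon_dL),\qquad Q:=(1+4/\eta)^{|F|+1}.$$

Take $\varepsilon_d:=\min\{\varepsilon/2,1/(4Q)\}$ and $\theta_d:=1/(2Q)$. ∎

## 3 Convergence of the iterative process

We consider the following problem.

**Problem LVIP(A,b,C)** Find $x^*\in C$ with $\langle Ax^*-b,x-x^*\rangle\ge0$ for all $x\in C$.

For a symmetric positive definite matrix $D$, let $P_C^D$ be the projection on $C$ in the norm $(x^TDx)^{1/2}$. The process below extends the method of [Man.1977] for $C=R^n_+$.

**Algorithm 3.1** [Zhu.1988] Starting from $x_0\in C$, take $y_k$ and $x_{k+1}$ such that

$$y_k=P_C^{D_k}\big[x_k-D_k^{-1}\big(Ax_k-b+E_k(x_{k+1}-x_k)\big)\big],\qquad x_{k+1}=x_k+\lambda_k(y_k-x_k).$$

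We call the parameters *admissible* if $\{E_k\}$ is bounded, each $D_k$ is symmetric, and there are $\lambda,\alpha,\beta,\gamma>0$ such that, for all $k$ and $v\in R^n$,

$$\lambda\le\lambda_k\le1,\qquad\alpha I\le D_k\le\beta I,\qquad v^T\big(\lambda_k^{-1}D_k+E_k-\tfrac12A\big)v\ge\gamma\|v\|^2.\tag{3.1}$$

These are the assumptions of Zhu's theorem, except that $\lambda_k=1$ is also allowed.

Later work on processes of this type gives convergence of the whole sequence in three main situations.

1) *Polyhedral sets.* [LT.1991] treats regular splittings of a semidefinite matrix on $R^n_+$. [LT.1992] proves linear convergence for any symmetric $A$ when $C$ is a polyhedron on which $g$ is bounded below.

2) *The Kurdyka–Łojasiewicz inequality.* Bounded descent sequences have finite length under this inequality [ABS.2013], which holds when $C$ is semialgebraic. For the case of a ball see also [LPY.2012]. The inequality can fail even for smooth convex functions [BP.2020].

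3) *Convex problems.* For $\mu_1\ge0$ and $E_k=0$, the results of [CV.2014] and [Sal.2017] allow any closed convex $C$, but restrict the change from $D_k$ to $D_{k+1}$.

Our main theorem uses none of these hypotheses. We say that $\{x_k\}$ has *finite length* if $\sum\|x_{k+1}-x_k\|<\infty$.

**Theorem 3.2** For a symmetric matrix $A$, the following statements are equivalent.

1) $n\le2$, or $\mu_1\ge0$, or $\mu_2>0$.

2) For all $b$, all closed convex $C$ and all admissible parameters, every sequence generated by algorithm 3.1 either satisfies $\|x_k\|\to\infty$, or has finite length and converges to a solution of LVIP(A,b,C).

3) For all $b$, all compact convex $C$ and all admissible parameters, every sequence generated by algorithm 3.1 converges.

Clearly 2) implies 3). We prove here that 1) implies 2), and in section 4 that 3) implies 1). For the rest of this section $\{x_k\}$ is generated with admissible parameters, and

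$$f_k:=g(x_k),\qquad d_k:=y_k-x_k,\qquad H_k:=D_k+\lambda_kE_k .$$

The descent computation in the next lemma is Zhu's. We retain a normal term which is discarded there.

**Lemma 3.3** The sequence $\{f_k\}$ is nonincreasing. Put $s_k:=(f_k-f_{k+1})^{1/2}$. There is $M\ge1$, depending only on $\lambda$, $\gamma$ and $\sup\|H_k\|$, such that

$$\|x_{k+1}-x_k\|\le\|d_k\|\le Ms_k\tag{3.2}$$

and, for all $x\in C$,

$$f_k-g(x)+\tfrac12(x-x_k)^TA(x-x_k)\le Ms_k^2+Ms_k\|x-x_k\|.\tag{3.3}$$

If $\hat x$ is an accumulation point of $\{x_k\}$, then $f_k\to g(\hat x)$, $s_k\to0$, and $\hat x$ is a solution.

**Proof** By the variational characterisation of the projection, the vector

$$w_k:=-\nabla g(x_k)-H_kd_k\tag{3.4}$$

satisfies $\langle w_k,x-y_k\rangle\le0$ for all $x\in C$. Since $x_k\in C$, we have $\langle w_k,d_k\rangle\ge0$. Expanding $g$ gives

$$f_k-f_{k+1}=\lambda_k\langle w_k,d_k\rangle+\lambda_k^2\,d_k^T\big(\lambda_k^{-1}H_k-\tfrac12A\big)d_k\ge\lambda\langle w_k,d_k\rangle+\lambda^2\gamma\|d_k\|^2 .$$

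This proves the monotonicity, (3.2), and $\langle w_k,d_k\rangle\le s_k^2/\lambda$. The left side of (3.3) equals

$$-\langle\nabla g(x_k),x-x_k\rangle=\langle w_k,x-y_k\rangle+\langle w_k,d_k\rangle+\langle H_kd_k,x-x_k\rangle,$$

and (3.3) follows. If $\hat x$ is an accumulation point, monotonicity gives $f_k\to g(\hat x)$ and $s_k\to0$. Passing to the limit in (3.3) along a subsequence gives $\langle\nabla g(\hat x),x-\hat x\rangle\ge0$. ∎

The following result permits one exceptional direction at an accumulation point. A principle of this kind is known for smooth gradient-like systems whose linearisation has a kernel of dimension at most one [HR.1992]. Here the boundary of $C$ need not be smooth, and the iteration may change with $k$.

**Theorem 3.4** Let $\hat x$ be an accumulation point of $\{x_k\}$ and let $p:=A\hat x-b$. Suppose that, for some $a\in R^n$,

$$v^TAv>0\qquad\text{whenever }v\ne0\text{ and }\langle a,v\rangle=\langle p,v\rangle=0.\tag{3.5}$$

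Then $\{x_k\}$ has finite length.

**Proof** *Step 1: a local inequality.* By (3.5) and compactness of the unit sphere (Finsler's lemma), there are $\kappa,K>0$ with

$$\tfrac12v^TAv\ge3\kappa\|v\|^2-K\langle a,v\rangle^2-K\langle p,v\rangle^2\qquad\forall v\in R^n.$$

Let $U$ be the closed ball about $\hat x$ of a radius $\rho>0$ with $2K\|A\|^2\rho^2\le\kappa$. If $\{x_k\}$ does not converge, take $\rho$ so small that also $x_k\notin U$ infinitely often. After discarding finitely many terms, we may assume $f_0-g(\hat x)\le1/(4K)$.

Let $k<j$ and $x_k,x_j\in U$, and put $v:=x_j-x_k$. Since $f_j-f_k=\langle\nabla g(\frac12(x_j+x_k)),v\rangle$, we have

$$|\langle p,v\rangle|\le f_k-f_j+\|A\|\rho\|v\|,$$

and hence $K\langle p,v\rangle^2\le\frac12(f_k-f_j)+\kappa\|v\|^2$. Insert these estimates in (3.3) with $x=x_j$, and use $Ms_k\|v\|\le\kappa\|v\|^2+M^2s_k^2/(4\kappa)$. With $t_k:=\langle a,x_k-\hat x\rangle$ and a constant $M_1$, we obtain

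$$f_k-f_j+\|x_j-x_k\|^2\le M_1\big(s_k^2+(t_j-t_k)^2\big)\qquad(k<j;\ x_k,x_j\in U).\tag{3.6}$$

*Step 2: convergence.* Suppose that $\{x_k\}$ does not converge. Since the steps tend to zero, there are infinitely many disjoint index intervals $[k_i,j_i]$ on which $x_k\in U$, with $x_{k_i}\to\hat x$ and $\|x_{j_i}-\hat x\|\to\rho$. Then $t_{k_i}\to0$, and (3.6) gives $\liminf|t_{j_i}|>0$. Passing to a subsequence and changing the sign of $a$ if necessary, we have $t_{j_i}>\delta$ for some $\delta>0$.

Thus $t_k$ crosses $[0,\delta]$ infinitely often, with steps tending to zero, while $x_k$ stays in $U$. Let

$$J:=\{k:\ x_k\in U,\ 0\le t_k\le\delta\}.$$

Each sufficiently late crossing contributes at least $\delta/2$ to $\sum_{k\in J}|t_{k+1}-t_k|$. By (3.2), therefore, $\sum_{k\in J}s_k=\infty$.

On the other hand, fix $k\in J$. The crossings supply indices $j\to\infty$ with $x_j\in U$ and $t_j\to t_k$. With $r_k:=(f_k-g(\hat x))^{1/2}$, (3.6) gives $r_k^2\le M_1s_k^2$. Since $s_k^2\le2r_k(r_k-r_{k+1})$, it follows that

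$$s_k\le2\sqrt{M_1}\,(r_k-r_{k+1})\qquad\forall k\in J.$$

As $\{r_k\}$ is nonincreasing, $\sum_{k\in J}s_k<\infty$. This contradiction shows that $x_k\to\hat x$.

*Step 3: length.* Now (3.6) holds for all $j>k$ once $k$ is large. Since $f_k-f_j=s_k^2+\dots+s_{j-1}^2$, lemma 2.2 applies, with one constant, to every finite part of this tail. The numbers $t_k$ are bounded and $\sum s_k^2<\infty$. Hence $\sum s_k<\infty$, and (3.2) finishes the proof. ∎

**Lemma 3.5** If $\mu_1\ge0$ and LVIP(A,b,C) has a solution $z$, then $\{x_k\}$ has finite length.

**Proof** By convexity, $z$ minimises $g$ on $C$. Fix $N$ and apply lemma 2.1 with $\varepsilon=1/(2M)$. By (3.2), the steps of block $i$ have total length at most $\ell_i:=6M^2\sigma_i$.

For $1\le i<m$ let $S_i:=\{x\in C:g(x)\le f_{k_{i+1}}\}$. This closed convex set contains $z$ and every $x_{k_j}$ with $j>i$. For $x\in S_i$, (3.3) and (2.1) give

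$$\sigma_i^2\le f_{k_i}-g(x)\le\tfrac12\sigma_i^2+\tfrac12\sigma_i\|x-x_{k_i}\| .$$

So the distance from $x_{k_i}$ to $S_i$ is at least $\sigma_i>0$. The unit vector $u_i$ pointing from $x_{k_i}$ to its projection on $S_i$ satisfies $\langle u_i,x-x_{k_i}\rangle\ge\sigma_i$ for all $x\in S_i$. Lemma 2.3, applied to $x_{k_1},\dots,x_{k_m}$ with $c=1/(6M^2)$, gives

$$\sum_{k<N}\|x_{k+1}-x_k\|\le\ell_0+K\|z-x_{k_1}\|\le(1+K)\ell_0+K\|z-x_0\| .$$

Since $\sigma_0^2\le f_0-g(z)$, the right side is bounded independently of $N$. ∎

**Proof that 1) implies 2) in theorem 3.2** If $\|x_k\|$ does not tend to infinity, there is an accumulation point $\hat x$. It is a solution by lemma 3.3, so it suffices to prove that the length is finite.

If $\mu_1\ge0$, use lemma 3.5. If $n\ge2$ and $\mu_2>0$, then (3.5) holds with $a$ an eigenvector for $\mu_1$. If $n=1$, or if $n=2$ and $p=A\hat x-b\ne0$, choose $a$ so that $a$ and $p$ span $R^n$; then (3.5) is vacuous.

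There remains the case $n=2$, $p=0$, $\mu_2\le0$. Here $\hat x$ maximises $g$ on $R^2$. Since $f_k\ge g(\hat x)$, all $s_k$ vanish and the sequence is constant. ∎

For $\mu_2>0$ there is also a bound which does not involve the dimension or the shape of $C$.

**Corollary 3.6** Let $n\ge2$ and $\mu_2>0$, and let $C$ be compact. Then

$$\sum_k\|y_k-x_k\|\le K\Big[\operatorname{diam}C+\big(g(x_0)-\min_Cg\big)^{1/2}\Big],$$

where $K$ depends only on $\mu_1,\mu_2,\lambda,\gamma$ and $\sup\|H_k\|$.

**Proof** Let $a$ be a unit eigenvector for $\mu_1$ and put $t_k:=\langle a,x_k\rangle$. From $v^TAv\ge\mu_2\|v\|^2-(\mu_2-\mu_1)\langle a,v\rangle^2$ and (3.3) we get, for all $k<j$,

$$f_k-f_j\le\Big(M+\frac{M^2}{2\mu_2}\Big)s_k^2+\frac{\mu_2-\mu_1}{2}(t_j-t_k)^2 .$$

Apply lemma 2.2 and (3.2). ∎

## 4 A convex set on which the process does not converge

For $D_k=\alpha_kI$ and $E_k=0$, algorithm 3.1 is the relaxed gradient projection method

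$$y_k=P_C^I\big[x_k-\alpha_k^{-1}(Ax_k-b)\big],\qquad x_{k+1}=x_k+\lambda_k(y_k-x_k).\tag{4.1}$$

**Theorem 4.1** Let $A$ be symmetric with $n\ge3$, $\mu_1<0$ and $\mu_2\le0$. There are a vector $b$, a compact convex set $C$ with nonempty interior and a hyperplane $\Pi$ with the following property. If $x_0\in C\setminus\Pi$, $0<\alpha\le\alpha_k\le\beta$ and $0<\lambda\le\lambda_k\le1$, then the sequence (4.1) does not converge.

The choice $\alpha_k=\|A\|$, $\lambda_k=1/2$ is admissible. So theorem 4.1 shows that 3) implies 1) in theorem 3.2.

Nonconvergent gradient trajectories are known for flat nonconvex functions [AMA.2005], and [BP.2020] gives counterexamples for several other methods. In the present setting the objective is a prescribed quadratic form plus a linear term, so the oscillation has to come from the boundary of a convex set. We perturb a level surface of $g$ in infinitely many strips, which push the iterates alternately to the left and to the right.

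Use an orthonormal basis $e_1,\dots,e_n$ of eigenvectors for $\mu_1,\dots,\mu_n$, and take $b:=-e_3$. It suffices to treat $n=3$. Indeed, on the product of a three-dimensional set with $[-1,1]^{n-3}$, the first three coordinates in (4.1) do not depend on the others. Write $x=(t,u,z)$. Then

$$g=\varphi(z)-q_0(t,u),\qquad\varphi(z):=z+\tfrac12\mu_3z^2,\qquad q_0:=\tfrac12\big(|\mu_1|t^2+|\mu_2|u^2\big).$$

Fix $z_0>0$ with $|\mu_3|z_0\le1/8$. Then $\varphi'\ge1/2$ on $[0,z_0]$ and $\varphi(z_0)>z_0/2$. Let $\varphi^{-1}$ be the inverse of $\varphi$ on this interval. Fix $0<r<1$ such that $q_0\le z_0/4$ on $Q:=[-r,r]^2$, and put $c_m:=4^{-m}r$ for $m\ge1$. The subscripts $t$ and $u$ denote partial derivatives.

**Lemma 4.2** There is a $C^2$ function $\psi:Q\to[0,z_0/4]$, even in $u$, such that

1) $\psi$ and its derivatives of order at most two vanish for $u=0$, and $\psi_u>0$ for $u>0$;

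2) $\psi_u\le(-1)^mu\,\psi_t$ for $2c_m\le u\le4c_m$;

3) the function $\zeta:=\varphi^{-1}(q_0+\psi)$ is convex on $Q$.

**Proof** Let $R_m:=3/c_m^2$ and

$$\psi:=\sum_{m\ge1}\psi_m,\qquad\psi_m(t,u):=\varepsilon_m\exp\big((-1)^mR_mt\big)\,(|u|-c_m)_+^3 .$$

The numbers $\varepsilon_m>0$ are chosen successively. First we require

$$\|\psi_m\|_{C^2(Q)}\le2^{-m}\min\{z_0/4,\ |\mu_1|/(2R_m^2)\}.$$

This gives $\psi\in C^2$, the bound $\psi\le z_0/4$, property 1), and $\sum R_m^2\psi_m\le|\mu_1|/2$.

On the strip $2c_m\le u\le4c_m$, the terms $\psi_j$ with $j<m$ vanish, and

$$(-1)^mu\,\partial_t\psi_m-\partial_u\psi_m=\Big(uR_m-\frac{3}{u-c_m}\Big)\psi_m\ge\frac{3\psi_m}{c_m}\ge\omega_m$$

for some constant $\omega_m>0$. We also require $|\partial_t\psi_j|+|\partial_u\psi_j|\le2^{-j}\omega_m$ on $Q$ for all $m<j$. This imposes finitely many conditions on each $\varepsilon_j$, and gives 2).

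To prove 3), put $q:=q_0+\psi$ and let primes denote derivatives along a line with direction $(\xi_1,\xi_2)$. Where $\psi_m=0$, its first two derivatives vanish. Elsewhere put $X_m:=\psi_m'/\psi_m$. Then

$$\psi_m''=\psi_m\Big[X_m^2-\tfrac13\big(X_m-(-1)^mR_m\xi_1\big)^2\Big]\ge\tfrac13\psi_mX_m^2-R_m^2\psi_m\xi_1^2 .$$

Since $q_0''\ge|\mu_1|\xi_1^2$, we obtain $q''\ge\frac12q_0''+\frac13\sum\psi_mX_m^2\ge0$. Also $(q_0')^2\le2q_0q_0''$, so the Cauchy–Schwarz inequality gives

$$(q')^2\le q\Big(2q_0''+\sum\psi_mX_m^2\Big)\le4qq''.$$

Differentiate $\varphi(\zeta)=q$ twice. We find $|\zeta'|\le2|q'|$ and

$$(1+\mu_3\zeta)\zeta''=q''-\mu_3(\zeta')^2\ge(1-16|\mu_3|q)\,q''\ge0,$$

because $q\le z_0/2$. ∎

**Proof of theorem 4.1** Define

$$C:=\{(t,u,z):(t,u)\in Q,\ \zeta(t,u)\le z\le z_0\},\qquad\Pi:=\{u=0\}.$$

Since $\zeta$ is convex and $\zeta<z_0$, the set $C$ is a convex body. Its normal cone at a point is generated by the outer normals of the active constraints, which are among $(\zeta_t,\zeta_u,-1)$, $\pm e_1$, $\pm e_2$ and $e_3$. We regard $\psi$ also as a function of $x$. On the graph of $\zeta$ we have $g=\psi$, and $(\zeta_t,\zeta_u,-1)$ is a positive multiple of $\nabla\psi-\nabla g$.

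As in (3.4), put $d_k:=y_k-x_k$; the vector $w_k=-\nabla g(x_k)-\alpha_kd_k$ is normal to $C$ at $y_k$. A second subscript denotes a coordinate, and $u_k:=y_{k,2}$. By symmetry we may assume $x_{0,2}>0$.

*Step 1: the iterates stay in $u>0$.* Suppose that $x_{k,2}>0$ and $u_k\le0$. Since $\zeta$ is convex and even in $u$, every normal vector at $y_k$ has a nonpositive second coordinate. But

$$w_{k,2}=(\alpha_k-\mu_2)x_{k,2}-\alpha_ku_k>0 .$$

By induction, therefore, $u_k>0$ and $x_{k,2}>0$ for all $k$.

*Step 2: consequences of convergence.* Suppose from now on that $x_k\to x^*=(t^*,u^*,z^*)$. Then $d_k\to0$, $y_k\to x^*$ and $w_k\to-p$, where $p:=\nabla g(x^*)$ has third coordinate at least $1/2$. Hence, for large $k$, the point $y_k$ lies on the graph of $\zeta$. Writing $w_k$ in terms of the active normals gives

$$(\alpha_kI-A)d_k=(\theta_k-1)\nabla g(y_k)-\theta_k\nabla\psi(y_k)-\nu_ke_1-\nu_k'e_2 .\tag{4.2}$$

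Here $\theta_k\ge0$. The number $\nu_k$ can be positive only if $y_{k,1}=r$, and negative only if $y_{k,1}=-r$. Finally $\nu_k'\ge0$, with $\nu_k'=0$ unless $u_k=r$.

The third coordinate of (4.2) gives $\theta_k-1=O(\|d_k\|)$. The second then gives $\theta_k\psi_u(y_k)+\nu_k'\to0$. Both terms are nonnegative, so $u^*=0$ by lemma 4.2. Thus $\nu_k'=0$ for large $k$, and

$$|d_{k,2}|=O\big(u_k\|d_k\|+\psi_u(y_k)\big).\tag{4.3}$$

By lemma 4.2, $\psi_u(y_k)=o(u_k)$, so $d_{k,2}=o(u_k)$. Consequently

$$x_{k,2}/u_k\to1,\qquad x_{k+1,2}/u_k\to1,\qquad u_{k+1}/u_k\to1 .\tag{4.4}$$

Let $v$ be the unit vector in the direction $(1,0,\zeta_t(t^*,0))$. Since $\nabla\psi(x^*)=0$, the vectors $v$, $e_2$ and $p$ are mutually orthogonal. Differentiating $g(t,0,\zeta(t,0))=0$ twice and using $\zeta_{tt}\ge0$ shows that $v^TAv\le0$. Write

$$d_k=\tau_kv+d_k^\perp,\qquad d_k^\perp\perp v .$$

*Step 3: crossing a strip.* Put $\sigma:=1$ if $t^*\ge0$, and $\sigma:=-1$ otherwise. Then $\sigma\nu_k\ge0$ for large $k$. Let $m\to\infty$ through the integers with $(-1)^m=\sigma$.

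Let $k''$ be the first index with $u_k<2c_m$, and let $k'-1$ be the last earlier index with $u_k>4c_m$. Then $k'\to\infty$, and $2c_m\le u_k\le4c_m$ on $I_m:=[k',k'')$. By (4.4),

$$x_{k',2}-x_{k'',2}=(2+o(1))\,c_m .\tag{4.5}$$

All sums below are over $I_m$, and all estimates are uniform on $I_m$. Put $L_m:=\sum\|d_k\|$.

Take the inner product of (4.2) with $\sigma v$. Since $\langle\nabla g(y_k),v\rangle\to0$, we get

$$(\alpha_k-v^TAv)\,\sigma\tau_k+v_1\big(\theta_k\sigma\psi_t(y_k)+\sigma\nu_k\big)=O(\|d_k^\perp\|)+o(\|d_k\|).\tag{4.6}$$

Here $v_1>0$, $\theta_k\to1$, and $\alpha\le\alpha_k-v^TAv\le\beta+\|A\|$. On $I_m$ both $\sigma\nu_k$ and $\sigma\psi_t(y_k)$ are nonnegative, the latter by lemma 4.2. Hence (4.6) gives

$$\sigma\psi_t(y_k)=O(\|d_k\|),\qquad(\sigma\tau_k)_+=O(\|d_k^\perp\|)+o(\|d_k\|).\tag{4.7}$$

By the first estimate and property 2) of lemma 4.2, $\psi_u(y_k)=O(c_m\|d_k\|)$. So (4.3) yields

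$$\sum|d_{k,2}|=O(c_mL_m).\tag{4.8}$$

*Step 4: $L_m$ tends to zero.* The function $g-\psi$ vanishes at $y_{k-1}$ and $y_k$, and its gradient is continuous and equals $p$ at $x^*$. Hence $\langle p,y_k-y_{k-1}\rangle=o(\|y_k-y_{k-1}\|)$. Since $y_k-y_{k-1}=d_k-(1-\lambda_{k-1})d_{k-1}$, we have

$$|\langle p,d_k\rangle|\le(1-\lambda)|\langle p,d_{k-1}\rangle|+o(\|d_k\|+\|d_{k-1}\|).$$

Summing and using $d_{k'-1}\to0$ gives $\sum|\langle p,d_k\rangle|=o(1+L_m)$. Together with (4.8), this shows that

$$\sum\|d_k^\perp\|=o(1+L_m).$$

Now the second estimate in (4.7) and the convergence of $\{x_k\}$ give

$$\lambda\sum|\tau_k|\le\sum\lambda_k|\tau_k|=2\sum\lambda_k(\sigma\tau_k)_+-\sigma\langle v,x_{k''}-x_{k'}\rangle=o(1+L_m).$$

Therefore $L_m=o(1+L_m)$, that is, $L_m\to0$. By (4.8), $|x_{k',2}-x_{k'',2}|=o(c_m)$, which contradicts (4.5). This proves theorem 4.1, and with it theorem 3.2. ∎

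**Remark** Two questions are not settled here.

1) When (1.1) fails, theorem 4.1 treats $D_k=\alpha_kI$ and $E_k=0$. Is there a counterexample for every prescribed admissible sequence of parameters?

2) Symmetry of $A$ is used throughout. The second problem of [Zhu.1988], on nonsymmetric matrices, is not addressed.
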